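# Sharp Oscillation Laws for Dynamic Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Black–Scholes market with constant coefficients and market price of risk $\theta\neq0$, the dynamic Lagrange multiplier $\lambda(t,x)$ of Liu, Schied, and Shen (2026) is the shadow price of wealth $x$ at time $t$. They observe numerically that it decreases in $t$. We determine how much of this observation survives in their class of utilities, with wealth bounded below by zero. For every non-concave utility in the class, it fails at some wealth level. If the interest rate $r$ is zero, $\lambda(\cdot,x)$ can uniformly approximate any positive continuous function on $[0,T]$. If $r\ne0$, the number of times that $\lambda(\cdot,x)$ crosses a band of logarithmic width $\delta$ is bounded uniformly in the utility, the wealth level, and the position of the band. The best bound is asymptotic to $2\pi^{-2}\log^2(1/\delta)$ as $\delta\downarrow0$ with $r$ fixed, and to $\big(\pi^2\|\theta\|^2T\log(1/|r|)/(2\delta^2)\big)^{1/4}$ as $r\to0$ with $\delta$ fixed. Explicit non-concave utilities attain both rates.

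## 1. Introduction

We study how the marginal value of wealth depends on the time left for investing. The starting point is the value function of the Merton (1971) problem,

$$u(t,x)=\sup_{\boldsymbol\pi}\mathbb E\,[U(X_T)\mid X_t=x],\tag{1.1}$$

where $X$ is the wealth generated by the portfolio $\boldsymbol\pi$ and $U$ is a utility function.

In a complete market, Karatzas et al. (1987) and Cox and Huang (1989) solve (1.1) by attaching a Lagrange multiplier to a single budget constraint. Carpenter (2000), Reichlin (2013), and Bichuch and Sturm (2014) extend the method to non-concave utilities through the concave envelope. Liu, Schied, and Shen (2026), henceforth LSS, regard the multiplier as a function $\lambda(t,x)$ and identify it with $\partial_xu(t,x)$. In their Section 6, they read from a numerical example that $\lambda(t,x)$ falls as maturity approaches, and they interpret this as a declining benefit of the budget.

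Earlier work on horizon effects concerns mainly the optimal portfolio. Gollier and Zeckhauser (2002) and Källblad and Zariphopoulou (2014) give conditions on risk tolerance under which risk taking is monotone in the horizon. The Sturm theory of parabolic equations (Angenent (1988)) controls oscillation in terms of the sign changes of the data, which here depend on the utility. We know of no earlier bound on the oscillation of $\lambda(\cdot,x)$ that holds for all utilities.

We find such a bound and show that it is asymptotically the best possible. Throughout, the coefficients are constant, $\theta\ne0$, and $U$ satisfies the assumptions of LSS with wealth bounded below by zero. We first characterize the utilities whose shadow price decreases in time at every wealth level. All of them are concave. Next, let $\mathcal N(r,\delta)$ be the largest number of times that any $\lambda(\cdot,x)$ crosses a band of logarithmic width $\delta$. We prove three results.

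1. If $r=0$, the curves $\lambda(\cdot,x)$ approximate every positive continuous function on $[0,T]$. In particular, $\mathcal N(0,\delta)=\infty$.
2. If $r\neq0$, then $\mathcal N(r,\delta)$ is finite, and $\mathcal N(r,\delta)\sim2\pi^{-2}\log^2(1/\delta)$ as $\delta\downarrow0$.
3. For fixed $\delta$, we have $\mathcal N(r,\delta)^4\sim\pi^2\|\theta\|^2T\log(1/|r|)/(2\delta^2)$ as $r\to0$.

Several of our tools come from elsewhere. The reduction to the heat equation is standard; see Musiela and Zariphopoulou (2010). Describing a curve by the balance of two positive solutions is the method of images (Lerche (1986)). Enciso et al. (2019) show that local hot spots of solutions of the heat equation can follow prescribed curves. This is close in spirit to our first result, but our initial data must be monotone and nonnegative. The second result uses the mechanism behind root-exponential rational approximation (Newman (1964), Trefethen et al. (2021)). The constant in the third comes from a discrete inequality of the type of Carlson (1934), which we prove with the free-parameter device of Hardy (1936).

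Section 2 sets up the problem, and Section 3 reduces it to the heat equation. Section 4 states the results, which are proved in Section 5. Section 6 revisits the example of LSS. The appendix contains the proofs of two lemmas.

## 2. Model Setting and Problem Formulation

The market has a bond with constant rate $r\in\mathbb R$ and finitely many stocks with constant drift vector $\boldsymbol\mu$ and constant invertible volatility matrix $\boldsymbol\sigma$. The filtration is generated by the driving Brownian motion $\mathbf W$. We assume that $\theta=\boldsymbol\sigma^{-1}(\boldsymbol\mu-r\mathbf 1)\neq0$, and we put

$$\xi_t=\exp\{-(r+\|\theta\|^2/2)t-\theta^\top\mathbf W_t\},\qquad Z_{t,T}=\xi_T/\xi_t .$$

Admissible wealth processes are nonnegative. When $r$ varies, $\|\theta\|$ and $T$ stay fixed.

Write $U^{**}$ for the concave envelope of $U$, and let $I(y)=\inf\{x>0:(U^{**})'(x)\le y\}$, where the derivative is taken from the right. We denote by $\mathcal U$ the class of utilities satisfying the following conditions. They are Assumptions 1–3 of LSS with the left endpoint of the domain equal to zero.

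**Assumption 1.**

- (i) $U$ is finite on $(0,\infty)$ and equals $-\infty$ on $(-\infty,0)$. It is nondecreasing, upper semicontinuous, differentiable off a countable set, and dominated by an affine function.
- (ii) $U(\infty)=\infty$ and $U'(\infty)=(U^{**})'(\infty)=0$. If $U(0)=-\infty$, then $(U^{**})'(0+)=\infty$.
- (iii) Near zero, $I$ and $|U^{**}|$ are bounded by a negative power of their argument.

For $U\in\mathcal U$, the function $I$ is nonincreasing, with $I(0+)=\infty$ and $I(\infty)=0$. The point $I(y)$ maximizes $U(x)-xy$ (LSS, Lemma 3.2). For $t<T$, the function $g(t,y)=\mathbb E[Z_{t,T}I(yZ_{t,T})]$ is continuous and decreases strictly in $y$ from $\infty$ to $0$. The *dynamic Lagrange multiplier* is defined by

$$g(t,\lambda(t,x))=x,\qquad 0\le t<T,\quad x>0.\tag{2.1}$$

Theorem 4.3 of LSS states that $\lambda=\partial_xu$. Our proofs work directly with (2.1).

**Definition 2.1.** A *band of width* $\delta>0$ is an interval $[ye^{-\delta/2},ye^{\delta/2}]$ with $y>0$. The curve $\lambda(\cdot,x)$ *crosses it $n$ times* if there are dates $0\le t_0<\dots<t_n<T$ at which $\lambda(t_i,x)$ is alternately at most $ye^{-\delta/2}$ and at least $ye^{\delta/2}$, starting on either side. We let $\mathcal N(r,\delta)$ be the supremum of such $n$ over all $U\in\mathcal U$ and $x,y>0$.

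## 3. Preliminary Analysis and Methodological Foundations

Throughout, we use the notation

$$s=\|\theta\|^2(T-t),\quad S=\|\theta\|^2T,\quad \rho=\frac r{\|\theta\|^2},\quad \kappa=\frac12-\rho,\quad d=\frac\delta2 .$$

Let $G$ be a standard normal variable, with distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. A *profile* is a nonnegative nondecreasing function $F$ on $\mathbb R$ of at most exponential growth. We associate with it the function

$$w(s,z)=\mathbb E\,F(z-\kappa s+\sqrt s\,G).\tag{3.1}$$

Given $U\in\mathcal U$ and $x,y>0$, consider the profile $F(z)=I(ye^{-z})/x$. Under the risk-neutral measure, $\log Z_{t,T}$ is normal with mean $\kappa s$ and variance $s$. Hence $g(t,ye^{-z})=xe^{-\rho s}w(s,z)$. The function $q(s)=\log(y/\lambda(t,x))$ is therefore the unique solution of

$$w(s,q(s))=e^{\rho s},\qquad 0<s\le S.\tag{3.2}$$

It is continuous, and crossings of the band are crossings of $[-d,d]$ by $q$. Conversely, every profile comes approximately from a utility.

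**Lemma 3.1.** *Let $F$ be a profile and $x,y>0$. There are non-concave $U_k\in\mathcal U$ whose associated functions $w_k$ converge to $w$ uniformly on bounded subsets of $(0,S]\times\mathbb R$.*

Consequently, a non-concave utility with $n$ crossings exists whenever a profile, times $0<s_0<\dots<s_n\le S$, and alternating signs $\iota_i\in\{\pm1\}$ satisfy

$$\iota_i\big(w(s_i,-\iota_id)-e^{\rho s_i}\big)>0\qquad\text{for all }i.\tag{3.3}$$

For any increasing sequence of positive times, define

$$\beta_i=\frac1{2s_i}-\frac1{2s_{i+1}},\qquad m_i=\delta\,\frac{s_{i+1}+s_i}{s_{i+1}-s_i}.$$

Then $m_i\geq\delta$ and $\beta_im_i=d/s_i+d/s_{i+1}$. We will compare Gaussian kernels at consecutive times through

$$\psi_i(h):=\frac{(h+d)^2}{2s_i}-\frac{(h-d)^2}{2s_{i+1}}=\beta_i(h^2+m_ih+d^2).\tag{3.4}$$

The next lemma is the source of the fourth power and of its constant.

**Lemma 3.2.** *Let $n\geq2$, $0<s_0<\dots<s_n\le S$, $H_0\ge0$, and $H_{i+1}=H_i+m_i$. Put*

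$$\mathcal E=\sum_{i<n}\beta_iH_iH_{i+1}+\frac{H_n^2}{2s_n},\qquad V_i=\sum_{i\le j<n}\frac{\delta}{s_{j+1}-s_j}.$$

*Then*

$$0\le\mathcal E-2\sum_{i<n}(s_{i+1}-s_i)V_iV_{i+1}\le\frac{(H_0+2s_0V_0)^2+\delta H_n}{2s_0},\tag{3.5}$$

*and*

$$\mathcal E\ge\frac{\delta^2n^2}{2S}\cot^2\frac\pi{2n}.\tag{3.6}$$

## 4. Main Results

We begin with the utilities for which the observation of LSS holds at every wealth level. Let $p(y)=\int_1^y\zeta^{2\rho}\,d\zeta$.

**Proposition 4.1.** *Let $U\in\mathcal U$. The function $\lambda(\cdot,x)$ is nonincreasing on $[0,T)$ for every $x>0$ if and only if $yI(y)$ is a convex function of $p(y)$. In that case $U$ is concave.*

Without interest, the shadow price at a given wealth level can have approximately any shape.

**Theorem 4.2.** *Suppose that $r=0$. For every $x>0$, every continuous $\ell:[0,T]\to(0,\infty)$, and every $\varepsilon>0$, there is a non-concave $U\in\mathcal U$ such that*

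$$\sup_{0\le t<T}|\lambda(t,x)-\ell(t)|<\varepsilon .$$

Any non-zero interest rate imposes a restriction that all investors share.

**Theorem 4.3.** *Suppose that $r\ne0$. Then $\mathcal N(r,\delta)<\infty$ for every $\delta>0$, and*

$$\lim_{\delta\downarrow0}\frac{\mathcal N(r,\delta)}{\log^2(1/\delta)}=\frac2{\pi^2}.$$

The limit does not involve $r$, $\theta$, or $T$. Our last result describes the transition between Theorems 4.2 and 4.3.

**Theorem 4.4.** *For every $\delta>0$,*

$$\lim_{r\to0,\ r\neq0}\frac{\mathcal N(r,\delta)^4}{\log(1/|r|)}=\frac{\pi^2\|\theta\|^2T}{2\delta^2}.$$

The lower bounds in Theorems 4.3–4.4 are obtained from (3.3). Both theorems therefore remain true if the supremum defining $\mathcal N$ is restricted to non-concave utilities.

## 5. Main Proofs

### 5.1. Technical Discussion

Both upper bounds start by restarting the heat flow at a time when $q$ is in the middle of the band.

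**Lemma 5.1.** *Let $r\ne0$, $k\ge2$, $\varepsilon>0$, and $n_0=(k+2)\lceil S/\varepsilon\rceil$. Suppose that some $\lambda(\cdot,x)$ crosses a band of width $\delta$ at least $N\ge n_0+k$ times. Then there are a continuous profile with $F(0)=1$, an integer $n\ge N-n_0$, times $0<s_1<\dots<s_n\le S$, and alternating signs $\iota_i$ such that*

$$w(s_i,-\iota_id)=e^{\rho s_i},\qquad s_k\le\varepsilon,\qquad\iota_1=\operatorname{sgn}r,\qquad\iota_n=-1.\tag{5.1}$$

*Proof.* By continuity, $q$ takes the values $\pm d$ alternately at $N+1$ times. Split the first $n_0$ of them into consecutive blocks of size $k+2$. One block spans a time of at most $\varepsilon$. At its second or third element, $q=-d\operatorname{sgn}r$. Let $s^*$ be a zero of $q$ between that element and the preceding one.

Replace $F$ by $e^{-\rho s^*}w(s^*,\cdot)$. By the semigroup property, this replaces $q$ by $q(s^*+\cdot)$. Discard the times before $s^*$, and discard the last time if its sign is wrong. ∎

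Fix such a configuration. The function $f=F-1\geq-1$ is nondecreasing and vanishes at zero. For $\iota=\pm1$, let $w_\iota$ be given by (3.1) with $F$ replaced by $(\iota f)^+$. Then $w-1=w_+-w_-$ and $w_-\le1$. Put $\nu_\iota(dh)=|f(\iota h)|e^{-\iota\kappa h}\,dh$ on $(0,\infty)$. We have two representations:

$$w_\iota(s,z)=\frac{e^{\kappa z-\kappa^2s/2}}{\sqrt{2\pi s}}\int_0^\infty e^{-(h-\iota z)^2/(2s)}\,\nu_\iota(dh),\tag{5.2}$$

$$w_\iota(s,z)=\int_0^\infty\bar\Phi\Big(\frac{h-\iota z+\iota\kappa s}{\sqrt s}\Big)\,d|f(\iota h)|.\tag{5.3}$$

Nonnegativity of wealth gives

$$\nu_-(dh)\le e^{\kappa h}\,dh.\tag{5.4}$$

Let $a_i=w_{\iota_i}(s_i,-\iota_id)$ and $b_i=w_{-\iota_i}(s_i,-\iota_id)$. These are the contributions of the far and the near half-line at the point $-\iota_id$. By (5.1),

$$a_i-b_i=\iota_i(e^{\rho s_i}-1),\qquad a_1=b_1+|e^{\rho s_1}-1|,\qquad a_i,b_i\le e^{|\rho|S}.\tag{5.5}$$

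Moreover,

$$b_2\ge e^{d^2/(8s_1)}a_1\qquad\text{if }|\kappa|s_2\le d/2.\tag{5.6}$$

Indeed, (5.3) expresses $a_1$ and $b_2$ as integrals against the same measure. The kernel of $a_1$ is at most $\bar\Phi((h+d/2)/\sqrt{s_1})$, and that of $b_2$ is at least $\bar\Phi(h/\sqrt{s_1})$. It remains to use $\bar\Phi(v+v')\le e^{-v'^2/2}\bar\Phi(v)$ for $v,v'\ge0$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on the utility, the wealth level, or the position of the band.

### 5.2. Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* Put $J(y)=yI(y)$ and $j(\tau,y)=\mathbb E J(y\xi_\tau)=yg(T-\tau,y)$. By (2.1), the stated monotonicity holds exactly when $j$ is nondecreasing in $\tau$ for every $y$. The process $p(y\xi_\tau)$ is a martingale, so Jensen's inequality gives sufficiency.

For necessity, note that $j$ is smooth for $\tau>0$ and that

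$$j_\tau=\tfrac12\|\theta\|^2y^2j_{yy}-ryj_y=\tfrac12\|\theta\|^2y^2p'(y)^2\,\frac{\partial^2j}{\partial p^2}.$$

Thus $j(\tau,\cdot)$ is convex in $p$. So is its limit $(J(y-)+J(y+))/2$ as $\tau\downarrow0$. This limit is then continuous, so $J$ has no jumps and coincides with it.

In this case $I$ is continuous, and its range contains $(0,\infty)$. Since $I(y)$ maximizes $U(x)-xy$, the function $U$ has a supporting line at every $x>0$. Being nondecreasing, it is concave on its whole domain. ∎

*Proof of Theorem 4.2.* Here $\kappa=1/2$. Take $y=1$, write $q_0(s)=-\log\ell(t)$, and fix $\eta>0$. Choose a continuous piecewise affine function $\gamma$ with $|\gamma(s)+s/2-q_0(s)|\le\eta$ on $[0,S]$. We can write $\gamma=\max_{l\in\mathcal L_1}l-\max_{l\in\mathcal L_2}l$, where $\mathcal L_1$ and $\mathcal L_2$ are finite sets of affine functions.

For large $N$, let $p_l=N+2l'>0$ and define

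$$h(s,z)=\sum_{l\in\mathcal L_2}e^{p_lz+p_l^2s/2+2Nl(0)}-\sum_{l\in\mathcal L_1}e^{-p_lz+p_l^2s/2+2Nl(0)}.$$

This function is increasing in $z$, and $h(s,z)=\mathbb E\,h(0,z+\sqrt s\,G)$. As $N\to\infty$, the logarithm of the ratio of the two sums is $2N(z-\gamma(s))+O(1)$, uniformly for $s\in[0,S]$ and bounded $z$. Fix $N$ so large that $\pm h(s,\gamma(s)\pm\eta)>0$ on $[0,S]$.

For the profile $F=(1+h(0,\cdot)/k)^+$, we have

$$k\,(w(s,z)-1)=\mathbb E\max\{h(0,z-s/2+\sqrt s\,G),-k\}.$$

By Dini's theorem, this converges to $h(s,z-s/2)$ as $k\to\infty$, locally uniformly on $[0,S]\times\mathbb R$. For large $k$, both quantities $\pm\big(w(s,\gamma(s)+s/2\pm\eta)-1\big)$ therefore have a positive minimum on $[0,S]$.

Lemma 3.1 and (3.2) now give a non-concave utility with $|q-q_0|\le2\eta$ on $(0,S]$. Taking $\eta$ small completes the proof. ∎

### 5.3. Proof of Theorem 4.3

In this subsection, constants may depend on $\rho$ and $S$, but not on $\delta$. Since $\mathcal N$ is nonincreasing in $\delta$, it suffices to consider small $\delta$.

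*Lower bound.* Logarithmic utility has the profile $e^z$, for which $w(s,0)=e^{\rho s}$. We perturb this profile.

Fix $b\in(\pi/2,\pi)$ and let

$$\chi(v)=\frac{\cos(v^2/(4b))}{\cosh(v/2)}.$$

On the strip $|\operatorname{Im}v|\le b$, the numerator has modulus at most $e^{|\operatorname{Re}v|/2}$, and the denominator has modulus at least $\cos(b/2)\cosh(\operatorname{Re}v/2)$. Hence $\mathcal B(\zeta)=\chi(2\Lambda-\log\zeta)$ is holomorphic and bounded on the sector $|\arg\zeta|\le b$, uniformly in $\Lambda>0$. For $\tau>0$, define

$$\gamma(\tau)=\frac1{2\pi \mathrm i}\int e^{\tau\zeta}\mathcal B(\zeta)\,\frac{d\zeta}\zeta .$$

The contour runs upward along the rays $\arg\zeta=\mp b$, joined by a circular arc inside the sector. The radius of the arc does not affect the integral. Taking it equal to $1/\tau$ shows that $|\gamma(\tau)|+|\tau\gamma'(\tau)|$ is bounded uniformly in $\tau$ and $\Lambda$. The function $\gamma$ is real. By Fubini's theorem and Cauchy's formula, its Laplace transform is $\mathcal B(\zeta)/\zeta$ for $\zeta>0$.

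Set

$$F(z)=e^z+\eta\,z\,e^{\kappa z-z^2/2}\gamma(z^2/2)\mathbf 1_{\{z>0\}}.$$

For a small $\eta>0$ independent of $\Lambda$, this function is continuous and satisfies $e^z/2\le F'(z)\le2e^z$ for $z\ne0$. It is thus a profile, and $|\partial_zw|\le C$ for $|z|\le1$. With $\zeta=1+1/s$, direct integration gives

$$w(s,0)-e^{\rho s}=\frac{\eta e^{-\kappa^2s/2}}{\sqrt{2\pi s}}\,\frac{\mathcal B(\zeta)}{\zeta}.$$

Define $s_j$ by $2\Lambda-\log(1+1/s_j)=\sqrt{4\pi bj}$, for those integers $j\ge0$ that give $s_j\in(0,S]$. There are $(1+o(1))\Lambda^2/(\pi b)$ of them. At these times $(-1)^j\mathcal B(\zeta)\ge e^{-\Lambda}\sqrt\zeta$, and so

$$(-1)^j\big(w(s_j,0)-e^{\rho s_j}\big)\ge ce^{-\Lambda}.$$

Choose $e^{-\Lambda}$ to be a large constant multiple of $\delta$. The bound on $\partial_zw$ then yields (3.3) with $\iota_j=(-1)^j$. Hence the lower limit in the theorem is at least $1/(\pi b)$. Let $b\downarrow\pi/2$.

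*Upper bound.* Put $\Lambda=\log(1/\delta)$, and apply Lemma 5.1 with $k=2$ and $\varepsilon=S$. Define

$$D(s)=\sqrt{2\pi s}\,e^{\kappa^2s/2}\big(w(s,0)-e^{\rho s}\big),\qquad M(s)=s^{3/2}+\int e^{-h^2/(2s)}(\nu_++\nu_-)(dh).$$

The function $M$ is increasing. By (5.2),

$$D(s)=\int e^{-h^2/(2s)}(\nu_+-\nu_-)(dh)-\sqrt{2\pi s}\,e^{\kappa^2s/2}(e^{\rho s}-1),\tag{5.7}$$

which extends holomorphically to $\operatorname{Re}s>0$.

*Step 1: the size of the oscillations.* Since $w_+$ increases and $w_-$ decreases in $z$, (5.1) gives

$$\iota_i\big(w(s_i,0)-e^{\rho s_i}\big)=\sum_{\iota=\pm1}|w_\iota(s_i,0)-w_\iota(s_i,-\iota_id)|.$$

The function $-(\log\bar\Phi)'$ is positive and increasing. Hence $|\bar\Phi(v\pm v')-\bar\Phi(v)|\ge c\min(1,v')\bar\Phi(v)$ for $v\ge-|\kappa|\sqrt S$ and $v'\geq0$. Using (5.3), we obtain

$$\iota_iD(s_i)\ge c\min(1,\delta/\sqrt{s_i})\,\big(M(s_i)-s_i^{3/2}\big).$$

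Because $\rho\ne0$, (5.7) also gives $|D(s_i)|\ge cs_i^{3/2}-(M(s_i)-s_i^{3/2})$. Together these imply

$$\iota_iD(s_i)\ge c\min(1,\delta/\sqrt{s_i})\,M(s_i).\tag{5.8}$$

In particular $D(s_n)<0$, so (5.4) and (5.7) give $M(s_n)\le C$.

If $|\kappa|s_2\le d/2$, then (5.5)–(5.6) give $s_1e^{d^2/(8s_1)}\le C$, whence $s_1\ge c\delta^2/\Lambda$. Otherwise $s_2\ge c\delta$. In both cases,

$$s_i\ge c\delta^2/\Lambda\quad\text{and}\quad|D(s_i)|\ge\delta^5\qquad\text{for }i\ge2.\tag{5.9}$$

*Step 2: a rough local bound.* Let $\varphi(\zeta)=D(1/\zeta)$. The term of (5.7) containing $\nu_+$ is completely monotone in $\zeta$. By (5.4), the other terms are holomorphic and bounded by $C$ on $\operatorname{Re}\zeta\ge1/(2S)$. Cauchy's estimate gives

$$(-1)^k\varphi^{(k)}(\zeta)/k!\ge-C(2/\zeta_*)^k\qquad\text{for }\zeta\ge\zeta_*\ge1/S.$$

Suppose that $[\zeta_*,5\zeta_*/4]$ contains $k+2$ of the points $1/s_i$ with $i\ge2$. Select $k+1$ consecutive ones, $\zeta_0<\dots<\zeta_k$, with $\varphi(\zeta_0)<0$. The signs alternate, so their divided difference satisfies

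$$(-1)^k\varphi[\zeta_0,\dots,\zeta_k]=-\sum_j\frac{|\varphi(\zeta_j)|}{\prod_{l\ne j}|\zeta_j-\zeta_l|}\le-\delta^5(4/\zeta_*)^k.$$

The mean value theorem for divided differences yields $2^k\le C\delta^{-5}$, that is, $k=O(\Lambda)$.

By (5.9), only $O(\Lambda\log\Lambda)$ of the $s_i$ lie below $\delta^2$. For any fixed $Q>1$, only $O(\Lambda)$ lie above $s_n/Q$.

*Step 3: the sharp count.* Fix $Q>1$, and put $\alpha=(Q-1)/(Q+1)$ and $v_i=\log s_i$. Suppose that $\delta^2\le s_i\le s_n/Q$. For $|\zeta|\le\alpha$, the point $s=s_i(1+\zeta)/(1-\zeta)$ satisfies $\operatorname{Re}(1/s)\ge1/(Qs_i)$. Hence $|D(s)|\le CM(Qs_i)$.

We apply Jensen's formula in this disc. A zero at $s=s_ie^v$ contributes

$$\Gamma(v)=\log^+\big(\alpha\coth(|v|/2)\big).$$

This function is convex and nonincreasing on $(0,\infty)$, and it vanishes for $|v|\ge\log Q$. There is a zero of $D$ between any two consecutive $s_j$. Therefore (5.8) gives

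$$\sum_{j\ne i}\Gamma(v_i-v_j)\le\Lambda+\frac{v_i}2+\log\frac{M(Qs_i)}{M(s_i)}+C.\tag{5.10}$$

Let $K\le\Gamma$ be the even bounded function obtained by replacing $\Gamma$ near zero by a tangent line. By convexity, $K$ is a positive mixture of the functions $(l-|v|)^+$ with $0<l\le\log Q$. For $k$ points in an interval of length at most $R$, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}(l-|v_i-v_j|)^+=\int\Big(\sum_i\mathbf 1_{[v_i,v_i+l]}\Big)^2\ge\frac{k^2l^2}{R+l}.$$

Thus $\sum_{i,j}K(v_i-v_j)\ge k^2\int K/(R+\log Q)$.

Take $R>\log Q$. Divide $[-2\Lambda,\log(s_n/Q)]$, if it is nonempty, into intervals of length $R$, the last one possibly shorter. By (5.10), the number of $v_i$ in one such interval $[v',v'']$ is at most

$$\frac{R+\log Q}{\int K}\Big(\Lambda+\frac{v''}2+\log\frac{M(Qe^{v''})}{M(e^{v'})}+K(0)+C\Big).$$

There are at most $2\Lambda/R+O(1)$ intervals. The terms $\Lambda+v''/2$ sum to at most $\Lambda^2/R+O(\Lambda)$. The logarithmic terms sum to at most $2\log(M(s_n)/M(\delta^2))=O(\Lambda)$. With Step 2, we conclude that

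$$n\le\frac{R+\log Q}{R\int K}\,\Lambda^2+O(\Lambda\log\Lambda).$$

This proves finiteness. To obtain the upper limit, let $\delta\downarrow0$, then $R\to\infty$, then $K\uparrow\Gamma$, and finally $Q\to\infty$. The result follows from $\int_{\mathbb R}\log\coth(|v|/2)\,dv=\pi^2/2$. ∎

### 5.4. Proof of Theorem 4.4

Assume that $0<|\rho|\le1$. Constants may now depend on $\delta$, $S$, and the auxiliary parameters $\eta$ and $\phi_0$, but not on $\rho$.

*Upper bound.* We show that each crossing must draw on a more distant part of the profile than the previous one.

Fix $\eta\in(0,1/2)$ and apply Lemma 5.1, with $k$ and $\varepsilon$ to be chosen. Put

$$A_i=\int e^{-(h+d)^2/(2s_i)}\nu_{\iota_i}(dh),\qquad B_i=\int e^{-(h-d)^2/(2s_i)}\nu_{-\iota_i}(dh).$$

By (5.2), the pair $(A_i,B_i)$ is $(a_i,b_i)$ multiplied by a factor between $c\sqrt{s_i}$ and $C\sqrt{s_i}$. Hence (5.5) gives

$$|A_i-B_i|\le C_1|\rho|,\tag{5.11}$$

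where $C_1$ depends only on $\delta$ and $S$.

Define $H_2=d/2$ and $H_{i+1}=H_i+(1-\eta)m_i$. For $i>k$ we have $H_i\ge(k-1)d$, and for $i\le k$ we have $s_i\le\varepsilon$. Since $\beta_im_i\ge d/s_i$, we can fix $k$ large and $\varepsilon$ small so that

$$\eta\beta_im_iH_i\ge3\qquad\text{for }2\le i<n.\tag{5.12}$$

We prove the following statement by induction on $i\geq2$, after decreasing $\varepsilon$ if necessary:

$(\mathrm P_i)$ $\quad A_i\ge2C_1|\rho|$, and the range $h\ge H_i$ contributes at least half of $A_i$.

For $i=2$, (5.5)–(5.6) give

$$B_2\ge c|\rho|s_1^{3/2}e^{d^2/(8s_1)}\ge4C_1|\rho|\quad\text{and}\quad b_2\ge8a_1$$

when $\varepsilon$ is small. By (5.11), $A_2\ge B_2/2\ge2C_1|\rho|$, and thus $a_2\ge4a_1$. Monotonicity of $f$ and the inequality $|\kappa|s_1\le d/2$ give $b_1\ge|f(\iota_2d/2)|/2$. In (5.2), the range $h\le d/2$ therefore contributes at most

$$|f(\iota_2d/2)|\le2b_1\le2a_1\le a_2/2$$

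to $a_2$. This proves $(\mathrm P_2)$.

Suppose that $(\mathrm P_i)$ holds. By (3.4), the integrand of $B_{i+1}$ is that of $A_i$ multiplied by $e^{\psi_i(h)}$. Since $\psi_i$ increases on $[0,\infty)$, we get $B_{i+1}\ge\frac12e^{\psi_i(H_i)}A_i\ge2C_1|\rho|$. Then (5.11) gives

$$A_{i+1}\ge\tfrac14e^{\psi_i(H_i)}A_i.\tag{5.13}$$

Similarly, the integrand of $A_{i+1}$ is that of $B_i$ multiplied by $e^{\psi_i(-h)}$. For $0\le h\le H_{i+1}$, we have $h(h-m_i)\le H_iH_{i+1}$. Hence (5.12) gives

$$\psi_i(-h)\le\beta_i(H_iH_{i+1}+d^2)\le\psi_i(H_i)-3.\tag{5.14}$$

As $B_i\le2A_i$, this range contributes at most $2e^{-3}e^{\psi_i(H_i)}A_i\le8e^{-3}A_{i+1}<A_{i+1}/2$. Equations (5.13)–(5.14) also give

$$A_{i+1}\ge e^{\beta_iH_iH_{i+1}}A_i.\tag{5.15}$$

This proves $(\mathrm P_{i+1})$.

Finally, $\iota_n=-1$, so $(\mathrm P_n)$ and (5.4) imply

$$A_n\le2\int_{H_n}^\infty e^{-h^2/(2s_n)+\kappa h}\,dh\le Ce^{-(1-\eta)H_n^2/(2s_n)}.$$

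Combine this with (5.15) and $A_2\ge2C_1|\rho|$. Lemma 3.2, applied to $s_2,\dots,s_n$ with $(1-\eta)\delta$ in place of $\delta$, gives

$$\log\frac1{|\rho|}+C\ge(1-\eta)^3\,\frac{\delta^2(n-2)^2}{2S}\cot^2\frac{\pi}{2(n-2)}.$$

The right-hand side is asymptotic to $(1-\eta)^3\,2\delta^2n^4/(\pi^2S)$. The number of crossings discarded in Lemma 5.1 does not depend on $\rho$. Letting $\rho\to0$ and then $\eta\downarrow0$ proves the upper bound.

*Lower bound.* We construct a step profile in which the $i$-th step determines the sign of $w-1$ at the $i$-th date.

*Step 1: the dates.* Fix $\phi_0\in(0,\pi/2)$. For large $n$, put

$$\Delta=\frac{\pi/2-\phi_0}n,\qquad\phi_i=\phi_0+i\Delta,\qquad a=\frac{\pi\delta}{4S\Delta^2},\qquad V_i=a\cot\phi_i .$$

Let $s_0=1/n$ and

$$s_{i+1}-s_i=\frac\delta{V_i-V_{i+1}}=\frac{\delta\sin\phi_i\sin\phi_{i+1}}{a\sin\Delta}.$$

These increments are of order $1/n$, so $m_i=O(n)$. Riemann sums show that $s_n\to\frac{4S}\pi\int_{\phi_0}^{\pi/2}\sin^2\phi\,d\phi<S$, and that

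$$2\sum_{i<n}(s_{i+1}-s_i)V_iV_{i+1}=\frac{2\delta a}{\sin\Delta}\sum_{i<n}\cos\phi_i\cos\phi_{i+1}\le(1+o(1))\frac{\pi^2\delta^2}{8S\Delta^4}.$$

*Step 2: the positions of the steps.* Let $H_0=n$, and define $H_{i+1}>H_i+m_i$ by

$$\psi_i(-H_{i+1})-\psi_i(H_i)=\beta_i(H_{i+1}+H_i)(H_{i+1}-H_i-m_i)=2\sqrt n.\tag{5.16}$$

Since $\beta_im_i\ge\delta/S$, we have $H_{i+1}-H_i=(1+O(n^{-1/2}))m_i$. Hence $H_n=O(n^2)$, and the $H_i$ agree with the sequence in Lemma 3.2 up to a uniform factor $1+o(1)$. The right-hand side of (3.5) is $O(n^3)$. Therefore

$$\sum_{i<n}\beta_iH_iH_{i+1}+\frac{H_n^2}{2s_n}\le(1+o(1))\frac{\pi^2\delta^2}{8S\Delta^4}.\tag{5.17}$$

*Step 3: the sizes of the steps.* Let $\iota_i=(-1)^i$ and

$$L_{ij}=\omega_j-\frac{(H_j+\iota_i\iota_jd)^2}{2s_i}.$$

Here $\omega_n=-n^3$, and the other $\omega_j$ are determined by $L_{j+1,j}=L_{j+1,j+1}-\sqrt n$. This relation shows that $\omega_j\le\omega_{j+1}$. By (3.4) and (5.16),

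$$L_{j+1,j+1}=L_{jj}+\psi_j(H_j)+\sqrt n,\qquad L_{j,j+1}=L_{jj}-\sqrt n.\tag{5.18}$$

Among the indices $i$ with $i-j$ odd, the difference $L_{i,j+2}-L_{ij}$ increases with $i$ and vanishes at $i=j+1$. For fixed $i$, the largest $L_{ij}$ with $i-j$ odd thus occurs at $j=i\pm1$. It follows that

$$L_{ij}\le L_{ii}-\sqrt n\qquad\text{whenever }\iota_j\ne\iota_i.\tag{5.19}$$

Moreover, $\psi_j(H_j)\le\beta_j(H_jH_{j+1}+d^2)$. Summing the first identity in (5.18) and using (5.17), we get

$$L_{ii}\ge L_{00}\ge-(1+o(1))\frac{\pi^2\delta^2}{8S\Delta^4}.\tag{5.20}$$

*Step 4: the profile.* Define

$$F(z)=1+\sum_{j=0}^n\iota_j\,e^{\omega_j+\iota_j\kappa H_j}\,\mathbf 1_{\{\iota_jz>H_j\}}.$$

This function is nondecreasing and bounded. It is positive for large $n$, because $\omega_j\le-n^3$ and $H_j=O(n^2)$. The Gaussian tail estimate gives

$$w(s_i,-\iota_id)-1=\sum_j\iota_je^{\omega_j+\iota_j\kappa H_j}\,\bar\Phi\Big(\frac{H_j+\iota_i\iota_jd+\iota_j\kappa s_i}{\sqrt{s_i}}\Big)=\sum_j\iota_je^{L_{ij}+O(\log n)},$$

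uniformly in $i$, $j$, and $|\rho|\le1$. By (5.19), the term $j=i$ outweighs all terms of the opposite sign together, and

$$\iota_i\big(w(s_i,-\iota_id)-1\big)\ge e^{L_{ii}-O(\log n)}.$$

Since $|e^{\rho s_i}-1|\le C|\rho|$, (5.20) shows that (3.3) holds provided

$$\log\frac1{|\rho|}\ge(1+o(1))\frac{\pi^2\delta^2n^4}{8S(\pi/2-\phi_0)^4}.$$

Letting $\rho\to0$ and then $\phi_0\downarrow0$ gives the lower limit $\pi^2S/(2\delta^2)$. ∎

## 6. Numerical Example and Economic Insight

Consider the example of LSS in its upper semicontinuous form, $U(x)=(1+\log x)\mathbf 1_{\{x\ge1\}}$ for $x\geq0$. Their coefficients are $T=10$, $r=0.05$, $\mu=0.086$, and $\sigma=0.3$, so $\theta=0.12$. Here $I(y)=y^{-1}\mathbf 1_{\{y<1\}}$ and

$$g(t,y)=\frac1y\,\Phi\Big(\frac{-\log y+(r+\theta^2/2)(T-t)}{\theta\sqrt{T-t}}\Big).$$

For $0<x<1$, we have $\lambda(t,x)\to1$ as $t\uparrow T$. Also, $\lambda(t,x)<1$ exactly when $x>g(t,1)$, and $g(t,1)$ decreases to $1/2$. For every $x\in(1/2,1)$, the shadow price near maturity therefore lies below its terminal limit. Solving (2.1) at $x=3/4$ gives the following rounded values.

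| $t$ | $0$ | $5$ | $8$ | $9.5$ | $9.9$ | $t\uparrow10$ |
|---|---|---|---|---|---|---|
| $\lambda(t,3/4)$ | 1.158 | 1.064 | 1.000 | 0.976 | 0.982 | 1 |

The decline seen by LSS occupies most of the horizon. It is followed by a small rise, in line with Proposition 4.1.

The construction in Section 5.4 suggests why the interest rate matters. Each step of the profile corresponds to an affine piece of $U^{**}$, such as a bonus threshold produces. The extremal utility has many short pieces, placed alternately just above and just below $x$, and a different piece governs the shadow price at each date. In the limit $n\to\infty$ and $\phi_0\downarrow0$, the dates satisfy

$$\frac{T-t_i}{T}\approx\frac in-\frac1\pi\sin\frac{\pi i}n .$$

If $r=0$, the pieces can be as short as we like. If $r\ne0$, the forward wealth $xe^{r(T-t)}$ moves with the horizon and sweeps across pieces that are too short. Theorem 4.4 measures this effect: as $n\to\infty$, the rates that allow $n$ crossings have size at most $\exp\{-(2+o(1))\delta^2n^4/(\pi^2\|\theta\|^2T)\}$ within any bounded range of rates, and this size is attained.

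Theorems 4.3 and 4.4 are separate asymptotic statements. We do not claim a formula that is uniform when $r$ and $\delta$ tend to zero together.

## Appendix: Auxiliary Proofs

*Proof of Lemma 3.1.* Put $F_k(z)=F(z)\mathbf 1_{\{z>-k\}}+e^{z-k}\mathbf 1_{\{z>k\}}$. These profiles agree with $F$ on $(-k,k]$ and have a common exponential bound. The associated functions $w_k$ therefore converge as claimed.

Let $I_k(\zeta)=xF_k(\log(y/\zeta))$. This function is nonincreasing and vanishes for large $\zeta$. Near zero it lies between a positive multiple of $1/\zeta$ and a negative power of $\zeta$. Define

$$\bar U_k(v)=\int_0^\infty\min\{v,I_k(\zeta)\}\,d\zeta,\qquad v\ge0.$$

This function is finite, continuous, concave, increasing, and unbounded. Its right derivative at $v$ is the length of $\{I_k>v\}$, which tends to zero as $v\to\infty$. Its inverse marginal utility equals $I_k$ at the continuity points of $I_k$.

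Since $I_k$ has a jump, $\bar U_k$ is affine with positive slope on some interval $[v_1,v_2]$. Let $U_k$ equal $\bar U_k(v_1)$ on $[v_1,v_2)$ and $\bar U_k$ elsewhere on $[0,\infty)$. Then $U_k$ is non-concave, has concave envelope $\bar U_k$, and satisfies Assumption 1. ∎

*Proof of Lemma 3.2.* Put $v_i=V_i-V_{i+1}=\delta/(s_{i+1}-s_i)$, and define

$$\bar H_i=H_i+v_is_i=H_{i+1}-v_is_{i+1},\qquad R_i=\frac{(H_i+2s_iV_i)^2}{2s_i}.$$

For $j=i$ and $j=i+1$, we have $H_j+2s_jV_j=\bar H_i+s_j(V_i+V_{i+1})$. Hence

$$R_i-R_{i+1}=\beta_i\bar H_i^2-\tfrac12(s_{i+1}-s_i)(V_i+V_{i+1})^2.$$

Also $H_iH_{i+1}=\bar H_i^2+\delta\bar H_i-v_i^2s_is_{i+1}$. Therefore

$$\beta_iH_iH_{i+1}=R_i-R_{i+1}+2(s_{i+1}-s_i)V_iV_{i+1}+\delta\beta_i\bar H_i.$$

Sum over $i$, and use $R_n=H_n^2/(2s_n)$, $0\le\bar H_i\le H_n$, and $\sum\beta_i\le1/(2s_0)$. This gives (3.5).

For any $a>0$, write $V_i=a\cot\phi_i$ with $0<\phi_0<\dots<\phi_n=\pi/2$. By (3.5) and the subtraction formula for the cotangent,

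$$a^2S+\frac{\mathcal E}2\ge\sum_{i<n}(s_{i+1}-s_i)(a^2+V_iV_{i+1})=\delta a\sum_{i<n}\cot(\phi_{i+1}-\phi_i)\ge\delta an\cot\frac\pi{2n}.$$

The last inequality holds because the cotangent is convex and decreasing on $(0,\pi/2]$. Choosing $a=\frac{\delta n}{2S}\cot\frac\pi{2n}$ proves (3.6). ∎
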